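# Minimax estimation in additive concurrent regression with unknown noise covariance

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We consider the concurrent regression model with $K$ explanatory processes and $N$ continuously observed curves. The noise is Gaussian with a completely unknown covariance operator, and risks are conditional on the explanatory processes. We learn the noise structure from its values at randomly chosen times and then minimize a convex contrast. For every design, every anisotropic Sobolev class and every polynomial decay of the noise eigenvalues, the resulting estimator attains the minimax risk based on $N/3$ curves, up to a constant factor and an exponentially small term. It requires no knowledge of the decay. For a coefficient of regularity $s\ge1$, the others being unrestricted, we express this risk through local singular values of the design. Suppose that the noise eigenvalues satisfy $\sum_j j^{a-1}\lambda_j\le\sigma^2$. Under nondegeneracy and moment conditions on the covariates, the minimax rate is then the smaller of $N^{-1}$ and $N^{-2sa/(2s+1)}$ for a diffusion covariate, and the smaller of $N^{-1}$ and $N^{-2sa/(2s+a)}$ for a counting process. When the rate is faster than $N^{-1}$, adaptation to $s$ has a logarithmic price, which we determine.

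*Keywords and phrases:* Adaptive estimation. Concurrent regression. Functional data. Generalized least squares. Minimax rate. Unknown covariance operator.

## 1. INTRODUCTION

Correlated errors can help in regression, provided that their covariance is known. For functional data it is an unknown operator, and the number of curves is finite. We determine how much can still be gained in the concurrent model

$$
Y_i(t)=\sum_{l=1}^K b_l(t)X_{i,l}(t)+\varepsilon_i(t),\qquad t\in[0,1],\quad i=1,\dots,N. \tag{1}
$$

The noises $\varepsilon_i$ are i.i.d. centered Gaussian processes, independent of the covariates. Their covariance operator $\Sigma$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots$. The labelling being arbitrary, we estimate $b_1$.

Our starting point is the work of Brunel, Comte and Duval (2024), [4]. They allow diffusions and counting processes as covariates, build adaptive projection estimators, and ask for the optimal rate. They obtain $N^{-2s/(2s+1)}$, where $s$ is the smallest regularity of the $b_l$. The lower bound in their preprint does not settle the question. Their Theorem 2 assumes that $\Sigma^{-1}$ is bounded, which is impossible for a trace class operator on $\mathbb L^2([0,1])$. Their Corollary 1 fails for $K=1$ and $X_{i,1}\equiv1$, where the empirical mean has risk $\mathrm{Tr}(\Sigma)/N$.

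The usual benchmark for densely observed curves is indeed $1/N$, see Cai and Yuan (2011), [5], for the mean function and Zhu *et al.* (2012), [21], for varying coefficients. But rough covariates carry more information. Bolin and Wallin (2024), [2], and Datta and Stein (2025), [7], show that a constant slope can be estimated consistently from a single pair of random fields, when the covariate is rough enough compared with the noise. These results rest on a known covariance or on its local form. We make the assumption that is customary in functional regression (see Hall and Horowitz (2007), [14]): the eigenvalues decay. The eigenfunctions are left entirely free.

The context nearest to ours is that of panel regression with latent factors. Pesaran (2006), [18], uses observable proxies for the factors. Armstrong, Weidner and Zeleneev (2022), [1], use minimax linear weights in the sense of Donoho (1994), [10], with a penalty on their operator norm. These papers concern constant slopes and, mainly, a fixed number of factors. Here the coefficients are functions, and the number of factors that must be learned is proportional to $N$. Least favorable covariances also have a long history in robust filtering, see Verdú and Poor (1983), [20].

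All our risks are conditional on the covariates, and $n=\lfloor N/3\rfloor$. The contributions are the following.

1. We build an estimator that uses no information on $\Sigma$. For every design and every $\Sigma$, it does as well as any procedure using $n$ curves that is told $\Sigma$ up to a perturbation of rank $O(N)$, whose trace is a smoothed version of $\sum_{j>n}\lambda_j$. This holds up to a constant factor and an exponentially small term (Theorems 1 and 2).
2. In the same sense, it is minimax simultaneously for all polynomial decays of the eigenvalues, for every design and every anisotropic Sobolev class (Corollary 1).
3. When $b_1$ has regularity $s\ge1$ and the other coefficients are unrestricted, we give a formula for the risk, valid for every design (Theorem 3).
4. We deduce the rates announced in the abstract for diffusions and counting processes, under Assumption $(\mathcal A_X)$ below. They do not depend on the regularity of the other coefficients (Theorem 4). A rate faster than $1/N$ can therefore be reached without knowing the covariance or any of its eigenfunctions.
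5. We give an estimator that also adapts to $s$, for a known Sobolev radius. Its logarithmic loss is unavoidable when the rate is faster than $1/N$ (Theorem 5).

The estimator is defined in Section 2 and studied in Section 3. Section 4 deals with the choice of the regularity. Proofs are in Section 5.

**Notation.** We write $\mathbb H=\mathbb L^2([0,1])$, with norm $\|\cdot\|$, and $|\cdot|$ for Euclidean norms. The operator, Hilbert–Schmidt and nuclear norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_1$, and $\preceq$ is the order on symmetric operators. A square integrable function $H:[0,1]\to\mathbb R^q$ is identified with the operator $f\mapsto\int Hf$, whose singular values are $\mathfrak s_1(H)\ge\mathfrak s_2(H)\ge\dots$. For a given group of curves, $\mathbf Y(t)$ and $\mathbf X_l(t)$ are the vectors of their values, and $\mathbb X(t)$ is the matrix with columns $\mathbf X_l(t)$. We set $Mb=\mathbb X b$. The symbols $\lesssim$ and $\asymp$ hide positive constant factors.

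## 2. DEFINITION OF THE ESTIMATOR

### 2.1. Assumptions and risks

The following assumption holds throughout.

$(\mathcal A)$ The $X_{i,l}$ are bounded measurable functions, treated as deterministic. The $\varepsilon_i$ are i.i.d., centered, jointly measurable Gaussian processes, with covariance function $c$ and $\mathrm{Tr}(\Sigma)=\int_0^1c(t,t)dt<\infty$. The $Y_i$ are observed as elements of $\mathbb H$, and $N\ge96K$.

Let $\varphi_0=1$ and $\varphi_j(t)=\sqrt2\cos(\pi jt)$ for $j\ge1$. We set

$$
W(s,L)=\Big\{f:\sum_{j\ge0}(1+j)^{2s}\langle f,\varphi_j\rangle^2\le L^2\Big\},\qquad W(s,\infty)=\mathbb H,\qquad \mathcal B=\prod_{l=1}^KW(s_l,L_l),
$$

with $s_l>0$, $L_l\in(0,\infty]$ and $L_1<\infty$. For a set $\mathcal E$ of covariance operators, define

$$
R(\widehat b;\mathcal B,\mathcal E)=\sup_{b\in\mathcal B,\,\Sigma\in\mathcal E}\mathbb E\|\widehat b-b_1\|^2,\qquad \mathcal R_q(\mathcal B,\mathcal E)=\inf_{\widehat b}R(\widehat b;\mathcal B,\mathcal E).
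$$

The infimum runs over all estimators, possibly randomized, based on the first $q$ curves.

### 2.2. Learning the noise

Residuals of a preliminary fit contain the error of that fit, which can exceed the part of the noise that we need to resolve. We use instead linear combinations of the curves that do not depend on $b$ at all. Split the sample into three groups of $n$ consecutive curves, and let $r=\lfloor n/(8K)\rfloor$. All unspecified choices are made by fixed measurable rules.

**Step 1 (second group).** Start from $V_0=\mathbb R^n$. For $j=1,\dots,r$, do the following.

- Choose a subspace $E_j\subset V_{j-1}$ of dimension $K+1$. For each $t$, choose a unit vector $z_j(t)\in E_j$ with $z_j(t)^T\mathbb X(t)=0$. Set $e_j(t)=z_j(t)^T\mathbf Y(t)$.
- Draw a time $u_j$ with density $e_j^2/\|e_j\|^2$. If $\|e_j\|=0$, stop and replace $r$ by $j-1$.
- Let $V_j$ be the set of vectors of $V_{j-1}$ orthogonal to $E_j$, to $\mathbf Y(u_j)$ and to the columns of $\mathbb X(u_j)$.

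Each round removes at most $4K$ dimensions, so $\dim V_j\ge n/2$. As $u_j$ has a density, evaluation at $u_j$ is almost surely well defined.

This is a version of the randomly pivoted Cholesky algorithm of Chen *et al.* (2022), [6], see also [9] and [11]. The difference is that no entry of the covariance is available, and that the signal must be eliminated at each round.

**Step 2 (third group).** Project the data on a subspace of dimension $d=n-Kr$ that is orthogonal to the columns of all the $\mathbb X(u_j)$. Denote the projected response and design by $y(t)\in\mathbb R^d$ and $x(t)$. Let $Z=(y(u_1),\dots,y(u_r))$, and let $Q(t)$ be an orthogonal projector of rank $d-K$ with $Q(t)x(t)=0$. Set

$$
\widehat y(t)=Z\,(Z^TQ(t)Z)^{-1}Z^TQ(t)\,y(t),\qquad \widehat\delta=\frac1{d-K-r}\int_0^1|Q(t)(y(t)-\widehat y(t))|^2dt.
$$

Let $\widehat\Sigma$ be the operator with kernel $\widehat y(t)^T\widehat y(t')/d$.

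### 2.3. Estimation contrast

For a bounded operator $T=(T_1,\dots,T_n):\mathbb H^n\to\mathbb H$, acting on the first group, let $S_T=\sum_iT_i^*T_i$. Define the convex contrast

$$
U(T;\Sigma,\delta)=\sup_{b\in\mathcal B}\|TMb-b_1\|^2+\mathrm{Tr}(S_T\Sigma)+\delta\|S_T\|_{\rm op},\qquad U^*(\Sigma,\delta)=\inf_TU(T;\Sigma,\delta). \tag{2}
$$

This is the maximal risk of $T\mathbf Y$ when the covariance is $\Sigma+D$, for some $D\succeq0$ with $\mathrm{Tr}(D)\le\delta$. Note that $U^*(\gamma\Sigma,\gamma\delta)\le\gamma\,U^*(\Sigma,\delta)$ for $\gamma\ge1$.

Since $W(s_1,L_1)$ is compact, composing $T$ with finite rank projections shows that the infimum can be restricted to finite rank operators. Those with finite bias form a separable set for the operator norm, on which $U$ is continuous. Fix a sequence that is dense in this set.

**Step 3 (first group).** Let $\widehat T$ be the first term of the sequence such that $U(\widehat T;\widehat\Sigma,\widehat\delta)\le U^*(\widehat\Sigma,\widehat\delta)+e^{-N}$. The estimator is

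$$
\widehat b=\widehat T\,\mathbf Y. \tag{3}
$$

## 3. STUDY OF THE ESTIMATOR

### 3.1. Risk bound and optimality for every design

For an integer $p\ge1$, let

$$
\delta_p(\Sigma)=\sum_{j\ge1}\lambda_j\min(1,j/n)^p .
$$

**Theorem 1.** *For every design, every $\Sigma$ and every $p\ge1$,*

$$
\sup_{b\in\mathcal B}\mathbb E\|\widehat b-b_1\|^2\le\kappa\,\big\{U^*(\Sigma,\delta_p(\Sigma))+e^{-N}\big\},
$$

*where $\kappa$ depends only on $K$ and $p$.*

For the converse, consider the neighborhood

$$
\mathcal N(\Sigma,\delta)=\{\Sigma+D:\ D\succeq0,\ \mathrm{Tr}(D)\le\delta,\ \mathrm{rank}(D)\le9n\}.
$$

**Theorem 2.** *For every design, every $\Sigma$ and every $\delta>0$,*

$$
\mathcal R_n(\mathcal B,\mathcal N(\Sigma,\delta))\ge\frac{U^*(\Sigma,\delta)}{288\pi^2K}-4L_1^2e^{-N}.
$$

The rank restriction is the useful feature. A perturbation of rank $9n$ with unknown eigenfunctions is as harmful as an arbitrary one with the same trace, and it does not change a polynomial decay of the spectrum. To state the consequence, let

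$$
\Phi_a(\Sigma)=\sum_{j\ge1}j^{a-1}\lambda_j,\qquad \mathcal E(a,\sigma)=\{\Sigma:\Phi_a(\Sigma)\le\sigma^2\},\qquad a\ge1,\ \sigma>0 .
$$

**Corollary 1.** *Let $\mathcal E$ be either $\mathcal E(a,\sigma)$ with $a\ge1$, or $\{\Sigma:\lambda_j\le\sigma^2j^{-a}\ \forall j\}$ with $a>1$. For every design,*

$$
R(\widehat b;\mathcal B,\mathcal E)\le\kappa\,\big\{\mathcal R_n(\mathcal B,\mathcal E)+(1+L_1^2)e^{-N}\big\},
$$

*where $\kappa$ depends only on $K$ and $a$.*

The estimator uses neither $a$ nor $\sigma$. No invertibility or regularity of the design is required.

### 3.2. Upper and lower bounds on rates

For $H:[0,1]\to\mathbb R^q$, set $\nu(H)=\sum_jj^{(a-1)/2}\mathfrak s_j(H)$. Let $\mathcal I_m$ be the partition of $[0,1]$ into $m$ equal intervals. With the first $q$ curves, define

$$
J_q(m)=m\min_{I\in\mathcal I_m}\ \inf_{g_2,\dots,g_K\in\mathbb H}\nu\Big(\Big(\mathbf X_1-\sum_{l\ge2}g_l\mathbf X_l\Big)\mathbf 1_I\Big)^2,\qquad 
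\psi_q=\sup_{m\ge1}\min\Big\{\frac{L^2}{m^{2s}},\frac{\sigma^2}{J_q(m)}\Big\}. \tag{4}
$$

The quantity $J_q(m)$ is an effective sample size at resolution $1/m$. It equals $q$ for $K=1$ and $X_{i,1}\equiv1$. It is much larger when, on every interval, the first covariate is far from having low rank once the others are accounted for.

**Theorem 3.** *Let $s\ge1$, $a\ge1$ and $\mathcal B=W(s,L)\times\mathbb H^{K-1}$. For every design,*

$$
\psi_N\lesssim\mathcal R_N(\mathcal B,\mathcal E(a,\sigma))\le R(\widehat b;\mathcal B,\mathcal E(a,\sigma))\lesssim\psi_n+e^{-N},
$$

*with constants depending only on $K$, $s$ and $a$.*

We now evaluate (4) for the two families of processes considered in [4]. Write $X=X_{1,1}$.

$(\mathcal A_X)$

(a) The vector processes $(X_{i,l})_{l\le K}$, $i\ge1$, are i.i.d. and càdlàg, with $\mathbb E\sup_tX_{1,l}^2(t)<\infty$ for all $l$. The matrix $\Gamma(t)=(\mathbb E[X_{1,l}(t)X_{1,l'}(t)])_{l,l'}$ satisfies $\sup_t\|\Gamma(t)^{-1}\|_{\rm op}<\infty$.

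(b) The process $X$ is adapted to a filtration $(\mathcal G_t)$ such that the whole paths of $X_{1,2},\dots,X_{1,K}$ are $\mathcal G_0$-measurable. There is $B\ge1$ such that the increments $\Delta=X(t+\eta)-X(t)$ with $\eta\le1/B$ satisfy

$$
\mathrm{Var}(\Delta|\mathcal G_t)\ge\eta/B,\qquad \mathbb E[\Delta^2|\mathcal G_t]\le B\eta .
$$

Moreover, one of the following holds for these increments.

- **(D)** $\mathbb E[\Delta^4|\mathcal G_t]\le B\eta^2$. We then set $\alpha=1$.
- **(C)** $X-X(0)$ is a counting process and $\mathbb E[\Delta^4|\mathcal G_t]\le B\eta$. We then set $\alpha=a$.

**Examples.** Suppose that $X$ is independent of the other covariates. Then (b) holds with (D) for a diffusion with bounded drift and with volatility bounded away from zero and infinity. It holds with (C) for a counting process whose intensity, possibly random, lies between two positive constants. The other covariates only need to satisfy (a).

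**Theorem 4.** *Assume $(\mathcal A_X)$. Let $a\ge1$, let the first factor of $\mathcal B$ be $W(s,L)$ with $s\ge1$, and let its other factors be arbitrary. Set*

$$
\phi_N=\min\big\{N^{-1},\,N^{-2sa/(2s+\alpha)}\big\}.
$$

*For each $\epsilon>0$ there is $\kappa$ such that, for $N$ large enough and with probability at least $1-\epsilon$ over the covariates,*

$$
\kappa^{-1}\phi_N\le\mathcal R_N(\mathcal B,\mathcal E(a,\sigma))\le R(\widehat b;\mathcal B,\mathcal E(a,\sigma))\le\kappa\,\phi_N .
$$

**Comments.**

- The rate is faster than $1/N$ exactly when $a>1+1/(2s)$ for a diffusion, and when $a>2s/(2s-1)$ for a counting process. For a diffusion, the exponent $2s/(2s+1)$ of [4] reappears, with $N^a$ in place of $N$.
- The Brownian and Ornstein–Uhlenbeck noises of [4] have $\Phi_a(\Sigma)<\infty$ for all $a<2$. For $s=2$, the risk of $\widehat b$ is thus at most $N^{-8/5+o(1)}$ for a diffusion covariate, and $N^{-4/3+o(1)}$ for a counting process.
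- Under (a), independent covariates of both types may be mixed. Each coefficient then has its own rate.
- The least favorable covariances depend on the realized design. We do not claim the lower bounds for the risk averaged over a known law of the covariates.
- The model of [4] has a scale factor $\sigma(t,\mathbf X_i(t))$. If it is known and bounded away from zero, division by it leads back to (1). An unknown state-dependent scale and non-Gaussian noise are not covered here.

## 4. MODEL SELECTION

The estimator (3) depends on $\mathcal B$. We remove the dependence on $s$ by the method of Lepski (1990), [16]. Fix $L$ and upper bounds $\bar s$ and $\bar a$. Let $\bar s=s^{(0)}>s^{(1)}>\dots>s^{(k)}=1$ be a grid of mesh at most $1/\log N$, with $k=O(\log N)$. Write $\mathcal B_s=W(s,L)\times\mathbb H^{K-1}$. Set $x_N=4e\kappa_0(\bar a+1)\log N$, where $\kappa_0$ is the numerical constant of Lemma 2 below.

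For each $j$, apply Step 3 with $\mathcal B_{s^{(j)}}$ and $(x_N\widehat\Sigma,x_N\widehat\delta)$. This gives an operator $\widehat T^{(j)}$, whose contrast is denoted by $\widehat\rho_j$. Consider the closed balls of $\mathbb H$ with centers $\widehat T^{(j)}\mathbf Y$ and radii $2\sqrt{\widehat\rho_j}$. Let $\widehat\jmath$ be the smallest index such that the balls with $j\ge\widehat\jmath$ have a common point. Take the common point of smallest norm and project it on $\{\|f\|\le L\}$. This defines $\widetilde b$.

**Theorem 5.** *Assume $(\mathcal A_X)$, $1\le s\le\bar s$ and $1\le a\le\bar a$. Set $\widetilde\phi_N=(N^{-a}\log N)^{2s/(2s+\alpha)}$. For each $\epsilon>0$ and $N$ large enough, the following hold with probability at least $1-\epsilon$ over the covariates.*

*(i) $R(\widetilde b;\mathcal B_s,\mathcal E(a,\sigma))\lesssim\min\{N^{-1}\log N,\ \widetilde\phi_N\}$.*

*(ii) Suppose that $2sa/(2s+\alpha)>1$, and fix $\gamma>2sa/(2s+\alpha)$. Every estimator $\check b$ with $R(\check b;\{0\},\mathcal E(a,\sigma))\le N^{-\gamma}$ satisfies $R(\check b;\mathcal B_s,\mathcal E(a,\sigma))\gtrsim\widetilde\phi_N$.*

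*The constants do not depend on $N$.*

Part (ii) applies to any estimator that is rate optimal for a larger regularity. Such a loss is familiar in pointwise estimation, see Brown and Low (1996), [3]. It appears here for the integrated risk because the noise can concentrate on a short interval.

## 5. PROOFS

For a positive trace class operator, we write $\tau_l(\Sigma)=\sum_{j>l}\lambda_j$. We use twice the bound

$$
\mathbb E\exp\big(\|\zeta\|^2/(4\mathbb E\|\zeta\|^2)\big)\le\sqrt2, \tag{5}
$$

valid for a nonzero centered Gaussian vector $\zeta$ in $\mathbb H$. It follows from Jensen's inequality in the eigenbasis.

### 5.1. Proof of Theorem 1

Let $c_0=c$, and define

$$
f_j(t)=\frac{c_{j-1}(t,u_j)}{\sqrt{c_{j-1}(u_j,u_j)}},\qquad c_j(t,t')=c_{j-1}(t,t')-f_j(t)f_j(t').
$$

Thus $c_j$ is the covariance of the noise given its values at $u_1,\dots,u_j$. Let $\Sigma_j\preceq\Sigma$ be the associated operator and $\vartheta_j=\mathrm{Tr}(\Sigma_j)$. Write $\vartheta$ for the last of these traces.

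**Lemma 1.** *We have $\mathbb E\vartheta\le2(32pK)^p\,\delta_p(\Sigma)$.*

*Proof.* Let $\mathcal F_j=\sigma(u_i,V_i,\ i\le j)$. We first show that, given $\mathcal F_j$, the coordinates of the noise in an orthonormal basis of $V_j$ are i.i.d. centered Gaussian processes with covariance $c_j$.

Assume this for $j-1$, and condition on $\mathcal F_{j-1}$. The process $e_j$ involves only the projection of the noise on $E_j$, and $e_j(t)\sim\mathcal N(0,c_{j-1}(t,t))$. By Fubini's theorem, the algorithm almost surely stops exactly when $\vartheta_{j-1}=0$, in which case we set all later traces to zero. Otherwise $c_{j-1}(u_j,u_j)>0$ almost surely, and $u_j$ is independent of the projection of the noise on $V_{j-1}\cap E_j^\perp$.

Let $V'$ be the set of vectors of $V_{j-1}\cap E_j^\perp$ orthogonal to the columns of $\mathbb X(u_j)$. Given $u_j$, the projection $\zeta$ of the noise on $V'$ has i.i.d. coordinates with covariance $c_{j-1}$. Hence

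$$
\zeta(t)=\zeta(u_j)\,\frac{c_{j-1}(t,u_j)}{c_{j-1}(u_j,u_j)}+\zeta'(t),
$$

where $\zeta'$ is independent of $\zeta(u_j)$ and has i.i.d. coordinates with covariance $c_j$. Since $V_j=V'\cap\zeta(u_j)^\perp$, the projections of $\zeta$ and $\zeta'$ on $V_j$ coincide. This proves the claim.

Given $\mathcal F_{j-1}$, the density of $u_j$ satisfies, by the Cauchy–Schwarz inequality,

$$
\mathbb E\Big[\frac{e_j(u)^2}{\|e_j\|^2}\Big]\ge\frac{(\mathbb E|e_j(u)|)^2}{\mathbb E\|e_j\|^2}=\frac2\pi\,\frac{c_{j-1}(u,u)}{\vartheta_{j-1}}.
$$

As $\vartheta_j=\vartheta_{j-1}-\|f_j\|^2$, it follows that

$$
\mathbb E[\vartheta_j|\mathcal F_{j-1}]\le\vartheta_{j-1}-\frac{\mathrm{Tr}(\Sigma_{j-1}^2)}{2\vartheta_{j-1}}.
$$

For any $l\ge1$, we have $\vartheta_{j-1}\le(l\,\mathrm{Tr}\Sigma_{j-1}^2)^{1/2}+\tau_l(\Sigma)$. Together with $(v-\tau)_+^2/v\ge v-2\tau$, this gives

$$
\mathbb E\vartheta_j\le\Big(1-\frac1{2l}\Big)\mathbb E\vartheta_{j-1}+\frac{\tau_l(\Sigma)}l .
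$$

Use this with $l=l_j=\lceil j/(2p)\rceil$, up to the initial value $r=\lfloor n/(8K)\rfloor$. Let $\pi_j=\prod_{j<j'\le r}(1-1/(2l_{j'}))$. Since $\pi_j/l_j=2(\pi_j-\pi_{j-1})$, we obtain

$$
\mathbb E\vartheta\le\pi_0\mathrm{Tr}(\Sigma)+2\sum_{j=1}^r(\pi_j-\pi_{j-1})\tau_{l_j}(\Sigma)\le2\sum_{i\ge1}\lambda_i\,\pi_{\min(r,\,2p(i-1))}.
$$

If $2pi\le r$, then

$$
\pi_{2p(i-1)}\le\exp\Big(-p\sum_{l=i}^{\lfloor r/(2p)\rfloor}\frac1l\Big)\le\Big(\frac{2pi}r\Big)^p .
$$

Otherwise we bound $\pi_j$ by one. We conclude with $r\ge n/(16K)$. $\square$

Write $V(S;\Sigma,\delta)=\mathrm{Tr}(S\Sigma)+\delta\|S\|_{\rm op}$.

**Lemma 2.** *There is a random variable $\Lambda\ge1$, independent of the first group, such that for all bounded $S\succeq0$,*

$$
\Lambda^{-1}\mathrm{Tr}(S\Sigma)\le V(S;\widehat\Sigma,\widehat\delta)\le\Lambda\,V(S;\Sigma,\vartheta).
$$

*For $q=\lfloor n/16\rfloor$ and a numerical constant $\kappa_0$, it satisfies $\mathbb E[\Lambda^q\,|\,\text{Step 1}]\le\kappa_0^q$.*

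*Proof.* Condition on Step 1. If $r=0$, then $\Sigma=0$ and there is nothing to prove. Otherwise let $f=(f_1,\dots,f_r)^T$. Then

$$
y(t)=x(t)b(t)+\Xi f(t)+\eta(t).
$$

Here $\Xi$ is a $d\times r$ standard Gaussian matrix, and $\eta$ is independent of $\Xi$ and has i.i.d. coordinates with covariance $c_r$. Both $x$ and $\eta$ vanish at the $u_j$. So $Z$ is the product of $\Xi$ and an invertible triangular matrix, and

$$
\widehat y(t)=\Xi\,(f(t)+g(t)),\qquad g(t)=(\Xi^TQ(t)\Xi)^{-1}\Xi^TQ(t)\eta(t).
$$

Let $F$, $G$ and $\widehat F$ be the operators with kernels $f(t)^Tf(t')$, $g(t)^Tg(t')$ and $(f+g)(t)^T(f+g)(t')$. Let $\mu_-$ and $\mu_+$ be the extreme eigenvalues of $\Xi^T\Xi/d$. We have

$$
\Sigma=F+\Sigma_r,\qquad F\preceq2\widehat F+2G,\qquad \widehat F\preceq2F+2G,\qquad \mu_-\widehat F\preceq\widehat\Sigma\preceq\mu_+\widehat F .
$$

The two inequalities of the lemma follow, with $0/0=1$ and

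$$
\Lambda=\max\Big\{1,\ \frac2{\mu_-},\ 2\mu_+,\ \frac{2\mathrm{Tr}G+\vartheta}{\widehat\delta},\ \frac{2\mu_+\mathrm{Tr}G+\widehat\delta}{\vartheta}\Big\}.
$$

For each fixed $t$, we are in a Gaussian linear regression with $d-K$ observations and $r$ standard Gaussian regressors. With $k=d-K-r\ge5n/8$, the classical distributions are

$$
|Q(t)(y(t)-\widehat y(t))|^2\sim c_r(t,t)\,\chi^2_k,\qquad |g(t)|^2\sim c_r(t,t)\,\chi^2_r/\chi^2_{k+1},
$$

the last two chi-square variables being independent. If $\vartheta>0$, apply Jensen's inequality with the probability measure $c_r(t,t)dt/\vartheta$. It shows that $\widehat\delta/\vartheta$, $\vartheta/\widehat\delta$ and $\mathrm{Tr}(G)/\vartheta$ have $\mathbb L^{2q}$ norms bounded by a numerical constant.

The same holds for $\mu_+$, by Gaussian concentration, see [8]. It also holds for $1/\mu_-$, because Proposition 10.4 of [15] gives

$$
\mathbb P(\mu_-^{-1/2}>v)\le\Big(\frac{ed}{(d-r+1)v}\Big)^{d-r+1},\qquad d-r\ge3n/4 .
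$$

The Cauchy–Schwarz inequality completes the proof. $\square$

Now fix $T$ and $b\in\mathcal B$, and condition on Steps 1 and 2. The conditional risk of $\widehat b$ is

$$
\|\widehat TMb-b_1\|^2+\mathrm{Tr}(S_{\widehat T}\Sigma)\le\Lambda\,U(\widehat T;\widehat\Sigma,\widehat\delta)\le\Lambda^2\big\{U(T;\Sigma,\vartheta)+e^{-N}\big\}.
$$

Take the expectation given Step 1, using $q\ge2$. Then take the full expectation, using Lemma 1 and the fact that $U$ is affine in its last argument. The infimum over $T$ gives Theorem 1. $\square$

### 5.2. Proof of Theorem 2

Write $U^*=U^*(\Sigma,\delta)\le L_1^2$. We may assume that $U^*>0$. The use of the van Trees inequality on an ellipsoid follows Pathak, Wainwright and Xiao (2023), [17].

• **Reduction to finite dimension.** Let $\mathcal B^{(m)}$ be the set of $b\in\mathcal B$ whose components lie in $\mathrm{span}(\varphi_0,\dots,\varphi_m)$, the unrestricted ones having norm at most $m$. These sets increase, and their union is dense in $\mathcal B$. Let $U_m^*\le U^*$ be the corresponding infima in (2).

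As $\delta>0$, approximate minimizers for $U_m^*$ are bounded in operator norm. A subsequence converges in the weak operator topology, for which the three terms of (2) are lower semicontinuous. Hence $U_m^*\to U^*$. Fix $m$ with $U_m^*\ge U^*/2$.

The set $\mathcal B^{(m)}$ is a product of $K$ ellipsoids. So there is a linear map $\mathsf B$, from a Euclidean space with unit ball $\mathbb B$ to $\mathbb H^K$, such that $\mathsf B\mathbb B\subset\mathcal B^{(m)}\subset\sqrt K\,\mathsf B\mathbb B$. Let $\mathsf B_1$ be its first component.

• **A least favorable pair.** For $T$ of finite rank, $\Omega\succeq0$ with $\mathrm{Tr}\,\Omega\le1$, and $D\succeq0$ with $\mathrm{Tr}D\le\delta$, let

$$
\Psi(T;\Omega,D)=\|(TM\mathsf B-\mathsf B_1)\Omega^{1/2}\|_{\rm HS}^2+\mathrm{Tr}(S_T(\Sigma+D)).
$$

For each $T$, its supremum over $(\Omega,D)$ is at least $U^*/(2K)$. The function $\Psi$ is convex in $T$. It is affine and weak-$*$ continuous in $(\Omega,D)$, which ranges over a convex weak-$*$ compact set. By Fan's minimax theorem [12], some pair $(\Omega,D)$ satisfies $\inf_T\Psi(T;\Omega,D)\ge U^*/(2K)$.

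Let $P$ be the projector on a nonzero finite dimensional subspace of $\mathbb H$ containing all coordinates of all elements of the range of $M\mathsf B$. Set $D_0=(D+\delta P/\mathrm{Tr}P)/8$. Then $\mathrm{Tr}D_0\le\delta/4$ and

$$
\inf_T\Psi(T;\Omega,D_0/9)\ge U^*/(144K). \tag{6}
$$

• **A bounded prior.** Consider the model $b=\mathsf B\Omega^{1/2}\xi$ with noise covariance $\Sigma+D_0/9$. Thanks to $P$, it is a Gaussian shift model with a finite Fisher information matrix $\mathcal I$ for $\xi$. Let $A=\mathsf B_1\Omega^{1/2}$.

If $\xi$ is standard Gaussian, the Bayes risk for $b_1$ is $\mathrm{Tr}(A(\mathrm{Id}+\mathcal I)^{-1}A^*)$. It equals the left side of (6), because the posterior mean is a mean square limit of finite rank linear estimators.

Now take the coordinates of $\xi$, in an eigenbasis of $\Omega$, to be i.i.d. with density $\cos^2(\pi v/2)$ on $[-1,1]$. Then $b\in\mathcal B$ almost surely, and the prior has Fisher information $\pi^2\mathrm{Id}$. By the multivariate van Trees inequality [13], the Bayes risk is at least

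$$
\mathrm{Tr}(A(\pi^2\mathrm{Id}+\mathcal I)^{-1}A^*)\ge\frac{U^*}{144\pi^2K}. \tag{7}
$$

• **A perturbation of finite rank.** Keep this prior. Draw $\zeta_1,\dots,\zeta_{9n}$ independently from $\mathcal N(0,D_0)$, and let $D'=(9n)^{-1}\sum_l\zeta_l\otimes\zeta_l$. Noises with covariance $\Sigma+D'$ can be written as

$$
\varepsilon_i^0+(9n)^{-1/2}\sum_lG_{il}\zeta_l ,
$$

where the $\varepsilon_i^0$ have covariance $\Sigma$ and $G$ is an independent $n\times9n$ standard Gaussian matrix.

Condition on $G$ rather than on the $\zeta_l$. The second term is then Gaussian, with covariance $(GG^T/9n)\otimes D_0$. By [8], the smallest singular value of $G$ is at least $3\sqrt n-\sqrt n-v$ with probability at least $1-e^{-v^2/2}$. Hence $GG^T\succeq n\,\mathrm{Id}$ with probability at least $1/2$. On this event, the data are distributed as those of the previous model plus an independent noise. The average risk of any estimator is therefore at least half the right side of (7).

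Finally, (5) and Markov's inequality give $\mathbb P(\mathrm{Tr}D'>\delta)\le(\sqrt2/e)^{9n}\le e^{-N}$. Outside this event, $\Sigma+D'\in\mathcal N(\Sigma,\delta)$. We may restrict attention to estimators of norm at most $L_1$, so the event contributes at most $4L_1^2e^{-N}$ to the average risk. $\square$

### 5.3. Proof of Corollary 1

Let $\Sigma\in\mathcal E$, $p=\lceil a\rceil$ and $\delta=\sigma^2n^{1-a}$. For both classes, $\delta_p(\Sigma)\lesssim\delta$. By Theorem 1, the risk is bounded by a multiple of $U^*(\Sigma,\delta)+e^{-N}$.

If $D$ has rank at most $9n$ and trace at most $\delta$, then $\Phi_a(D)\le9^{a-1}\sigma^2$ and $\lambda_j(D)\le9^{a-1}\sigma^2j^{-a}$. Weyl's inequality gives $\lambda_{2j-1}(\Sigma+D)\le\lambda_j(\Sigma)+\lambda_j(D)$. Hence $\mathcal N(\Sigma/\gamma,\delta/\gamma)\subset\mathcal E$ for some $\gamma\ge1$ depending only on $a$. Apply Theorem 2 to this neighborhood, and use $U^*(\Sigma,\delta)\le\gamma\,U^*(\Sigma/\gamma,\delta/\gamma)$. $\square$

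### 5.4. Proof of Theorem 3

Set $\beta=(a-1)/2$. Multiplying $H$ by a scalar function bounded by $C$ multiplies each singular value by at most $C$.

• **Lower bound.** Fix a smooth nonzero function $\chi$ with compact support in $(0,1)$ and $0\le\chi\le1$. For $I\in\mathcal I_m$ with left endpoint $t_I$, and for $g_2,\dots,g_K\in\mathbb H$, set

$$
h_1(t)=A\sqrt m\,\chi(m(t-t_I)),\qquad h_l=-g_lh_1\quad(l\ge2).
$$

Then $\|h_1\|=A\|\chi\|$, and $h_1\in W(s,\kappa Am^s)$ with $\kappa=\kappa(s)$. The latter follows from Parseval's identity for integer $s$, and from Hölder's inequality in between. With $N$ curves,

$$
\nu(Mh)^2\le A^2m\,\nu\Big(\Big(\mathbf X_1-\sum_{l\ge2}g_l\mathbf X_l\Big)\mathbf 1_I\Big)^2. \tag{8}
$$

If $Mh=0$, the parameters $0$ and $h$ give the same law. Otherwise let $\mathfrak s_j>0$ and $v_j\in\mathbb H$ be the singular values and right singular vectors of $Mh$, and take

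$$
\Sigma=\frac{\sigma^2}{\nu(Mh)}\sum_jj^{-\beta}\mathfrak s_j\,v_j\otimes v_j .
$$

Its eigenvalues are in decreasing order, and $\Phi_a(\Sigma)=\sigma^2$. The laws under $b=0$ and $b=h$ differ by a Gaussian shift whose squared Cameron–Martin norm is

$$
\sum_j\mathfrak s_j^2/\lambda_j=\nu(Mh)^2/\sigma^2. \tag{9}
$$

Choose $I$ and $g$ almost optimally in (4), and let $A^2$ be a small multiple of $\min\{L^2m^{-2s},\sigma^2/J_N(m)\}$. Then $h\in\mathcal B$ and (9) is at most one. Le Cam's two-point bound gives $\mathcal R_N\gtrsim A^2$. Taking the supremum over $m$ proves the lower bound.

• **Upper bound.** Fix $\Sigma\in\mathcal E(a,\sigma)$ and let $\delta=\sigma^2n^{1-a}$. We show that, for every $m$,

$$
U^*(\Sigma,\delta)\lesssim L^2m^{-2s}+\sigma^2/J_n(m). \tag{10}
$$

Assume that $J=J_n(m)>0$, and let $\Sigma_I=\mathbf 1_I\Sigma\mathbf 1_I$. By the Eckart–Young theorem,

$$
\tau_l(\Sigma)=\min_{\mathrm{rank}(R)\le l}\ \sum_{I\in\mathcal I_m}\|\mathbf 1_I\Sigma^{1/2}-\mathbf 1_IR\|_{\rm HS}^2\ge\sum_{I\in\mathcal I_m}\tau_l(\Sigma_I).
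$$

Since $\Phi_a$ is a nonnegative linear combination of the $\tau_l$, $l\ge0$, we get

$$
\sum_I\Phi_a(\Sigma_I)\le\sigma^2. \tag{11}
$$

Let $W_I$ act on $\mathbb L^2(I)$ as multiplication by $j^\beta$ on the $j$th eigenvector of $\Sigma_I$ for $j\le n$, and by $n^\beta$ on the orthogonal complement of these vectors. Equip $\mathbb L^2(I)^n$ with the norm $\|HW_I\|_1$, whose dual norm is $\|HW_I^{-1}\|_{\rm op}$. If $v_j$ are the right singular vectors of $H$, Ky Fan's minimum principle and summation by parts give

$$
\|HW_I\|_1\ge\sum_j\mathfrak s_j(H)\langle v_j,W_Iv_j\rangle\ge\nu(H).
$$

Consider the convex set $\mathcal K=\{Mh:\ h\in\mathbb L^2(I)^K,\ |h_1-1|\le1/2\}$. Dividing $Mh$ by $h_1$ shows that $\nu\ge\frac12\sqrt{J/m}$ on $\mathcal K$. By the Hahn–Banach theorem, there is $A_I\in\mathbb L^2(I)^n$ such that

$$
\|A_IW_I^{-1}\|_{\rm op}\le2\sqrt{m/J},\qquad \int_IA_I^TMh\ge1\quad\text{for all }Mh\in\mathcal K .
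$$

As $h_2,\dots,h_K$ are free, $A_I^T\mathbf X_l=0$ for $l\ge2$. Let $w_I=A_I^T\mathbf X_1$. The choice $h_1=1-\frac12\mathrm{sign}(w_I)$ gives $\int w_I\ge1+\frac12\int|w_I|$. After division of $A_I$ by $\int w_I\ge1$, the norm bound still holds, and

$$
\int_Iw_I=1,\qquad\int_I|w_I|\le2 .
$$

Define $T_0\mathbf Y=\sum_I\big(\int_IA_I^T\mathbf Y\big)\mathbf 1_I$. Then

$$
S_{T_0}=\frac1m\sum_IA_I^*A_I\preceq\frac4J\bigoplus_IW_I^2 .
$$

We have $\mathrm{Tr}(W_I^2\Sigma_I)\le\Phi_a(\Sigma_I)$ and $\|W_I^2\|_{\rm op}=n^{a-1}$. With (11), this gives $V(S_{T_0};\Sigma,\delta)\le8\sigma^2/J$.

It remains to correct the bias. We have $T_0Mb=\Pi b_1$, where $\Pi f=\sum_I(\int w_If)\mathbf 1_I$. On $I$, $|\Pi f-f|\le2\int_I|f'|$, so that

$$
\|\Pi f-f\|\le2\|f'\|/m .
$$

Let $\mathbb S=\mathrm{span}\{\varphi_j:j\le m/(4\pi)\}$. For $f\in\mathbb S$, this yields $\|\Pi f-f\|\le\|f\|/2$. Hence there is an operator $R$ on $\mathbb H$, of norm at most two, with $R\Pi f=f$ on $\mathbb S$. Take $T=RT_0$, so that $S_T\preceq4S_{T_0}$. If $\rho$ is the projection of $b_1$ on $\mathbb S^\perp$, then

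$$
\|TMb-b_1\|=\|R\Pi\rho-\rho\|\le3\|\rho\|+4\|\rho'\|/m\lesssim Lm^{-s},
$$

where we used $s\ge1$. This proves (10).

If $L^2\le\psi_n$, then $T=0$ gives $U^*(\Sigma,\delta)\le\psi_n$. Otherwise take the largest $m$ such that $L^2m^{-2s}>\psi_n$. Then $\sigma^2/J_n(m)\le\psi_n$ and $L^2m^{-2s}\le4^s\psi_n$. In both cases $U^*(\Sigma,\delta)\lesssim\psi_n$. Theorem 1 with $p=\lceil a\rceil$ concludes the proof. $\square$

### 5.5. Proof of Theorem 4

**Lemma 3.** *Assume $(\mathcal A_X)$. Let $m$ satisfy $N^{\gamma_1}\le m\le N^{\gamma_2}$ for fixed $0<\gamma_1\le\gamma_2$, with $\gamma_2<1$ in case (C). Then:*

*(i) $J_n(m)\gtrsim N^am^{-\alpha}$ with probability tending to one;*

*(ii) with $N$ curves, $m\,\nu(\mathbf X_1\mathbf 1_{[0,1/m]})^2=O_{\mathbb P}(N+N^am^{-\alpha})$.*

*Proof of (i).* Let $q+1=\lfloor n/(2K)\rfloor$ in case (D), and $q+1=\lfloor n/m\rfloor$ in case (C). Set $\eta=1/(m(q+1))$. For large $N$, we have $K(q+1)\le n/2$ and $\eta\le1/B$. In both cases, $\mathbb E[\Delta^4|\mathcal G_t]\le Bn\eta^2$.

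Fix $I\in\mathcal I_m$ and a shift $v\in[0,\eta)$. Let $t_j=t_I+v+j\eta$ for $0\le j\le q$, and $\Delta_j=\mathbf X_1(t_j)-\mathbf X_1(t_{j-1})$. Let $\mathcal S$ be the span of all the $\mathbf X_l(t_j)$ with $l\ge2$. Let $P_j$ be the projector on the orthogonal complement of $\mathcal S+\mathrm{span}(\Delta_1,\dots,\Delta_{j-1})$. Its rank is at least $n/2$.

Condition on the $\sigma$-fields $\mathcal G_{t_{j-1}}$ of all the individuals. Then $P_j$ is fixed and the coordinates of $\Delta_j$ are independent. Hence, conditionally,

$$
\mathbb E|P_j\Delta_j|^2\ge\frac{n\eta}{2B},\qquad \mathbb E|\Delta_j|^2\le Bn\eta,\qquad \mathbb E|\Delta_j|^4\le2B^2(n\eta)^2 .
$$

Call $j$ good if $|P_j\Delta_j|^2\ge\kappa_1n\eta$ and $|\Delta_j|^2\le\kappa_2n\eta$, where $\kappa_1=1/(4B)$ and $\kappa_2=64B^5$. By the Paley–Zygmund and Markov inequalities, this has conditional probability at least $\kappa_3=1/(64B^4)$. Let $k=\lfloor\kappa_3q/4\rfloor$. By Azuma's inequality, there are at least $2k$ good indices, except with probability at most $e^{-\kappa_3^2q/8}$.

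Form the matrix whose columns are $2k$ good increments, projected on $\mathcal S^\perp$. Its Gram determinant is at least $(\kappa_1n\eta)^{2k}$, and its squared Hilbert–Schmidt norm is at most $2k\kappa_2n\eta$. By the arithmetic–geometric mean inequality, the product of its $k$ largest squared singular values is at most $(2\kappa_2n\eta)^k$. By the same inequality, the sum of the $k$ smallest is then at least $k\kappa_1^2n\eta/(2\kappa_2)$. Therefore, for every subspace $F\subset\mathbb R^n$ of dimension at most $k$,

$$
\sum_{j=1}^q\mathrm{dist}^2(\Delta_j,F+\mathcal S)\gtrsim kn\eta .
$$

Let $H=(\mathbf X_1-\sum_{l\ge2}g_l\mathbf X_l)\mathbf 1_I$, with arbitrary $g_l$. Since $\Delta_j=H(t_j)-H(t_{j-1})$ modulo $\mathcal S$, we get

$$
\sum_{j=0}^q\mathrm{dist}^2(H(t_j),F)\gtrsim kn\eta .
$$

The event on which this holds does not depend on $g$ or $F$. By Fubini's theorem and Markov's inequality, it holds for at least half of the shifts $v$, simultaneously for all $I$, except with probability at most $2me^{-\kappa_3^2q/8}\to0$. Integrating over $v$ and minimizing over $F$ gives

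$$
\sum_{j>k}\mathfrak s_j(H)^2\gtrsim kn\eta^2 .
$$

On the other hand,

$$
\sum_{j>k}\mathfrak s_j^2\le\mathfrak s_k\sum_{j>k}\mathfrak s_j\lesssim\frac{\nu(H)}{k^{\beta+1}}\cdot\frac{\nu(H)}{k^\beta}=\frac{\nu(H)^2}{k^a}.
$$

As $k\asymp q$, we obtain $J_n(m)\gtrsim nq^{a-1}/m\asymp N^am^{-\alpha}$.

*Proof of (ii).* Let $H=\mathbf X_1\mathbf 1_{[0,1/m]}$. We have $\mathbb E\mathfrak s_1(H)^2\lesssim N/m$. Approximating $H$ by a step function with $j$ equal steps gives $\mathbb E\sum_{i>j}\mathfrak s_i(H)^2\le BN/(jm^2)$. It follows that $\mathbb E\mathfrak s_j(H)\lesssim\sqrt N/(mj)$ for $j\ge2$.

In case (D), the rank of $H$ is at most $N$. In case (C), it is at most one plus the total number of jumps in $[0,1/m]$, which is $O_{\mathbb P}(N/m)$. In both cases the rank is $O_{\mathbb P}(q)$. For $a>1$, we get

$$
\nu(H)=O_{\mathbb P}\big(\sqrt{N/m}+\sqrt N\,q^\beta/m\big),
$$

which is the claim. For $a=1$, the factor $q^\beta$ is replaced by $\log N$, and the first term dominates. $\square$

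Take $m=\lceil N^{a/(2s+\alpha)}\rceil$, so that $m^{-2s}\asymp m^\alpha N^{-a}\asymp N^{-2sa/(2s+\alpha)}$.

For the lower bound, use (8) and (9) with $I=[0,1/m]$ and $g=0$. Then $h\in\mathcal B$ whatever the other factors of $\mathcal B$, provided that $A$ is at most a small multiple of $m^{-s}$. By Lemma 3(ii), we can take $A^2\asymp\phi_N$.

For the upper bound, note that $U^*$ increases with $\mathcal B$. By (10) and Lemma 3(i), $U^*(\Sigma,\sigma^2n^{1-a})\lesssim N^{-2sa/(2s+\alpha)}$, uniformly over $\mathcal E(a,\sigma)$.

Next, the law of large numbers for càdlàg processes of Ranga Rao (1963), [19], gives $\sup_t\|\mathbb X(t)^T\mathbb X(t)/n-\Gamma(t)\|_{\rm op}\to0$ almost surely. Let $T$ be the pointwise least squares estimator of $b_1$. It is unbiased, and $S_T$ is the multiplication by $[(\mathbb X(t)^T\mathbb X(t))^{-1}]_{11}\lesssim1/n$. Thus

$$
U^*(\Sigma,\sigma^2n^{1-a})\lesssim\sigma^2/n. \tag{12}
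$$

Theorem 1 completes the proof. $\square$

### 5.6. Proof of Theorem 5

*(i)* Let $s^{(j^*)}$ be the largest grid point not exceeding $s$. For $j\ge j^*$, we have $b\in\mathcal B_{s^{(j)}}$, so the bias of $\widehat T^{(j)}\mathbf Y$ has norm at most $\sqrt{\widehat\rho_j}$.

By Lemma 2, $\Lambda\le e\kappa_0$ except with probability at most $e^{-\lfloor n/16\rfloor}$. On this event,

$$
\mathrm{Tr}(S_{\widehat T^{(j)}}\Sigma)\le\frac{\widehat\rho_j}{4(\bar a+1)\log N}.
$$

By (5), the stochastic error of $\widehat T^{(j)}\mathbf Y$ then has norm at most $\sqrt{\widehat\rho_j}$, except with conditional probability at most $\sqrt2N^{-\bar a-1}$.

So, outside an event of probability $O(N^{-\bar a})$, all the balls with $j\ge j^*$ contain $b_1$. Then $\widehat\jmath\le j^*$, and $\|\widetilde b-b_1\|\le4\sqrt{\widehat\rho_{j^*}}$. On the exceptional event, the loss is at most $4L^2$. Lemmas 1 and 2 now give

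$$
\mathbb E\|\widetilde b-b_1\|^2\lesssim U^*(x_N\Sigma,\,x_N\sigma^2n^{1-a})+N^{-\bar a},
$$

where $U^*$ is computed on $\mathcal B_{s^{(j^*)}}$.

Apply (10) and (12) with $x_N\sigma^2$ in place of $\sigma^2$. In (10), take $m\asymp(N^a/\log N)^{1/(2s+\alpha)}$ and use Lemma 3(i). Replacing $s$ by $s^{(j^*)}$ changes $m^{-2s}$ by a bounded factor only. This proves (i).

*(ii)* Use the two-point construction of Section 5.4 with the same $m$, with $I=[0,1/m]$, $g=0$ and $A=\kappa_4m^{-s}$ for a small constant $\kappa_4$. Then $h\in\mathcal B_s$ and $\|h_1\|^2\asymp\widetilde\phi_N$.

As $2sa>2s+\alpha$, we have $N\lesssim N^am^{-\alpha}$. By (8), (9) and Lemma 3(ii), the likelihood ratio of $\mathbb P_h$ with respect to $\mathbb P_0$ has second moment $\exp(\nu(Mh)^2/\sigma^2)\le N^{\kappa\kappa_4^2}$, where $\kappa$ does not depend on $\kappa_4$.

Fix $0<\gamma'<\gamma-2sa/(2s+\alpha)$. By Markov's inequality, the event $\{\|\check b\|>\|h_1\|/2\}$ has $\mathbb P_0$-probability at most $N^{-\gamma'}$ for large $N$. By the Cauchy–Schwarz inequality, its $\mathbb P_h$-probability is at most $N^{(\kappa\kappa_4^2-\gamma')/2}$, which tends to zero if $\kappa_4$ is small enough. The risk at $h$ is then at least $\|h_1\|^2/8$. $\square$
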